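\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\U}{\overline{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\hb}{\widehat{\beta}_n}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of Consistency for Bias-Corrected Least Squares\\ in Ordinary Differential Equations Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a differential equation is linear in its parameters, these can be estimated by regressing
the observations on numerical integrals of the data. Holte showed that a bias correction makes
this regression consistent. We give a one-page proof of her theorem, in which every conclusion is
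read off from one scalar, the root mean square error of the covariates. The proof covers systems,
unequal spacing, unknown initial states and the trapezoid rule. For consistency it needs only
second moments, and it gives the rate $n^{-1/2}$ for locally Lipschitz models. We make explicit
the conditions that the original argument uses tacitly, and show by examples that the theorem is
false without them.
\end{abstract}

\section{Introduction}

Rate constants in chemistry, ecology and medicine are commonly estimated by fitting ordinary
differential equations (ODEs) to noisy time series. Nonlinear least squares does this by an
iterative search, whose outcome can depend on where it starts. If the vector field is linear in
the parameters, one linear regression can replace the search. Such \emph{direct} methods either
differentiate a curve fitted to the data \cite{Varah} or, following Himmelblau, Jones and
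Bischoff \cite{HJB}, integrate the equation and evaluate the integrals by quadrature.

Much of the asymptotic theory of direct methods assumes that the data are smoothed first. See
\cite{GK,LW} for methods that differentiate and \cite{DK,VDGW} for methods that integrate. The
closest result of this kind is Theorem 1 of Dattner and Klaassen \cite{DK}. It gives consistency
when the integrals are computed from a uniformly consistent estimate of the trajectory, a
hypothesis that raw observations do not meet. For raw observations with sub-Gaussian noise on
regular grids, Messenger and Bortz \cite{MB} prove that a weak-form regression concentrates around
a limit, which is in general biased. Kuang and Lin \cite{KL} analyze bias corrections for
regression on estimated derivatives.

The bias-corrected least squares (BCLS) method of Holte \cite{Holte} needs no smoothing. It
replaces each nonlinear function of the state by an unbiased estimate before integrating, a device
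also known from measurement error models \cite{Stef}. The consistency theorem for this method is
\cite[Theorem 1]{Holte}, and we know of no proof other than the original. That proof is written
out for one compartment, one covariate, equal spacing and the left endpoint rule. It starts from
five moment estimates, expands the variances of the estimating function and of the Gram matrix
into double sums of covariances, bounds these term by term, and then appeals to Crowder's theory
of estimating equations \cite{Crowder}.

This paper shows that the covariance calculations and the appeal to \cite{Crowder} can both be
removed. The covariates are strongly correlated, but each is close to a deterministic integral,
and an average of small errors is small however they are correlated. The ingredients are not new.
Holte herself identifies the $O(n^{-1})$ variance of the covariates as the reason for consistency.
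Comparing a regression with its noise-free version is a standard technique, used in this area in
\cite{DK,KL,MB}, and the identifiability criterion below is that of \cite[Proposition 1]{DK}. Our
contribution is to reduce the whole theorem to that comparison. Section 2 states the theorem,
Sections 3 and 4 examine its hypotheses through examples, and the appendix contains the proof,
which depends only on Section 2.

\section{The Bias-Corrected Least Squares Method}

\subsection{Mathematical and Statistical Model}

A system with $s$ compartments is observed on a fixed interval at times $0=t_0<\cdots<t_n=T$,
which may depend on $n$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius
norm of a matrix. The constants $B$ and $L$ below do not depend on $n$.

\begin{itemize}
\item[(A.1)] \emph{Mean structure.} The observations are $Y_j=X(t_j)+\epsilon_j\in\mathbb{R}^s$
with $E\epsilon_j=0$, where
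\begin{equation}\label{ode}
X'(t)=H\{X(t)\}\,\beta,\qquad 0\le t\le T,
\end{equation}
and $H$ is a continuous $s\times m$ matrix function. The bias-corrected value $H_j^\star$ is a
function of $Y_j$, possibly depending on $t_j$, such that $EH_j^\star=H\{X(t_j)\}$.
\item[(A.2)] \emph{Variance structure.} $Y_0,\dots,Y_n$ are independent, and all entries of $Y_j$
and $H_j^\star$ have variance at most $B$.
\item[(A.3)] \emph{Sampling.} $t_j-t_{j-1}\le L/n$ for all $j$, and $X$ is not constant.
\end{itemize}

The equations $X_q'=\sum_k\beta_{q,k}h_{q,k}(X)$ of \cite{Holte} are the case in which row $q$ of
$H$ holds the functions $h_{q,k}$ in its own block of columns and is zero elsewhere. The regression
below then splits into one regression per compartment.

We have stated (A.2) as it is used in the proof in \cite{Holte}. The list of conditions there
mentions only uncorrelated errors over time and a variance bound for the uncorrected functions,
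but the proof invokes independence over time and applies the bound to the corrected functions.
Section 3 shows that both are needed. The further assumptions in \cite{Holte} of constant variances
and independent compartments will not be used.

\subsection{Estimation Algorithm}

Let $G(t)=\int_0^tH\{X(\tau)\}\,d\tau$ and $G_i=G(t_i)$. If $X(0)$ is known, the responses are
$R_i=Y_i-X(0)$, and integrating (\ref{ode}) gives
\begin{equation}\label{reg}
R_i=G_i\beta+\epsilon_i .
\end{equation}
The unobserved $G_i$ is replaced by the covariate
\begin{equation}\label{cov}
Z_i=\sum_{j=1}^i(t_j-t_{j-1})\{\theta H_{j-1}^\star+(1-\theta)H_j^\star\}
=\sum_{j=0}^n w_{ij}H_j^\star ,
\end{equation}
where $\theta=1$ for the left endpoint rule and $\theta=1/2$ for the trapezoid rule. The weights
so defined satisfy $0\le w_{ij}\le w_{nj}\le L/n$. If $X(0)$ is unknown, we add an intercept: take
$R_i=Y_i$, adjoin the $s\times s$ identity matrix on the left of $G(t)$ and $Z_i$, and place $X(0)$
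at the head of $\beta$. Then (\ref{reg}) still holds. In both cases put
\[
\U_n(b)=\frac1n\sum_{i=1}^nZ_i^T(R_i-Z_ib),\qquad S_n=\frac1n\sum_{i=1}^nZ_i^TZ_i .
\]
The BCLS estimate $\hb$ is a root of $\U_n$. The root is unique exactly when $S_n$ is invertible.

Two parts of \cite[Theorem 1]{Holte} each require a condition that is not printed there.
Consistency requires that $\beta$ be identifiable, and Holte notes that (A.3) does not guarantee
this. The assertion about $\var(S_n)$ concerns fourth moments. The conditions are:
\begin{itemize}
\item[(ID)] No vector $v\ne0$ satisfies $H\{X(t)\}v=0$ for all $t\in[0,T]$.
\item[(M)] $\sum_{j=0}^n w_{nj}^4\,E|H_j^\star-EH_j^\star|^4\to0$.
\end{itemize}
If (ID) fails, no consistent estimator exists (Section 4). Condition (M) holds if the fourth
moments are bounded, or even uniformly $o(n^3)$. It is implied by an estimate that the original
proof assumes (Section 3).

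Let $\omega$ be the modulus of continuity of $t\mapsto H\{X(t)\}$ on $[0,T]$, and set
\[
r_n=n^{-1/2}+\omega(L/n).
\]
Then $r_n\to0$, and $r_n=O(n^{-1/2})$ if $H$ is locally Lipschitz. By $\var(S_n)$ we mean
$E|S_n-ES_n|^2$, the sum of the variances of the entries.

\begin{theorem}
Let (A.1)--(A.3) hold. For either quadrature rule, with or without an intercept:
\begin{itemize}
\item[I] $E|\U_n(\beta)|=O(r_n)$. In particular $\U_n(\beta)\to0$ in probability.
\item[II] $ES_n$ is bounded, and is bounded away from zero for large $n$. It is non-zero for every
$n$ at which the root is almost surely unique.
\item[III] $E|S_n-ES_n|=O(r_n)$, and under (M), $\var(S_n)\to0$.
\end{itemize}
Under (ID), whether or not (M) holds, the root is unique with probability tending to one and
$\hb-\beta=O_P(r_n)$. Thus $\hb$ is consistent.
\end{theorem}

Part I is printed in \cite{Holte} for $\U_n(\hb)$, which is zero by definition. The proof there
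concerns $\U_n(\beta)$, as ours does.

\section{Example: A single compartment ODE}

\subsection{Logistic growth}

Holte fits the logistic equation on the log scale, where it reads $X'=a-be^X$, with independent
$N(0,\sigma^2)$ errors. For known $\sigma$, the corrected values
$H_j^\star=(1,-e^{Y_j-\sigma^2/2})$ have bounded moments of every order. If $X$ is not constant,
the functions $1$ and $e^X$ are linearly independent, which is (ID). Theorem 1 therefore gives
$\sqrt n$-consistency of the estimates of $a$ and $b$. This includes the trapezoid rule, which is
the one used for the data analysis in \cite{Holte}.

\subsection{The conditions on the errors}

The following examples have $t_j=j/n$, known initial value $X(0)=1$, and left endpoint covariates.
Each meets the hypotheses as printed in \cite{Holte}, with an almost surely unique root for
$n\ge2$.

\medskip\noindent\emph{Fourth moments.}
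Take $H(x)=x$, $\beta=1$ and $H_j^\star=Y_j$, with independent Student errors on three degrees of
freedom. Then $ES_n<\infty$, while $S_n\ge Z_1^2/n=Y_0^2/n^3$ and $EY_0^4=\infty$. Hence
$\var(S_n)=\infty$ for all $n$, so (M) cannot be deleted from III. The estimate is nevertheless
$\sqrt n$-consistent by Theorem 1.

Fourth moments enter the original proof through the estimate $\var(Z_i^2)=O(i^3/n^4)$ for a scalar
covariate, which is stated there without derivation. That estimate implies (M). Indeed, put
$\xi=Z_n-EZ_n$. Since $E\xi^2=O(n^{-1})$ and $EZ_n$ is bounded, all three terms of
\[
\xi^2=(Z_n^2-EZ_n^2)-2\xi\,EZ_n+E\xi^2
\]
then tend to zero in mean square. So $E\xi^4\to0$, and by independence $E\xi^4$ is at least the
sum in (M).

\medskip\noindent\emph{Variance of the correction.}
Keep the same equation, with independent standard normal errors. The values $H_0^\star=Y_0$ and
$H_j^\star=X(t_j)+\{Y_j-X(t_j)\}/t_j^2$, $j\ge1$, are unbiased. They give $\var(Z_i)\ge n^2$ for
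$i\ge2$, so II fails. The variance bound must therefore apply to the corrected values.

\medskip\noindent\emph{Independence.}
Take $H(x)=x^2$ and $\beta=-1$, so that $X(t)=1/(1+t)$. Let $\epsilon_j=\rho\zeta_j$, where the
$\zeta_j$ are independent standard normal variables and $\rho$, independent of them, is $0$ or
$\sqrt2$ with equal probability. These errors are uncorrelated with unit variance, and
$H_j^\star=Y_j^2-1$ is unbiased. When $\rho=0$ we have $Z_1=0$, while $Z_i$ and $R_i$ are both
negative for $i\ge2$. Thus $P(\hb>0)\ge1/2$ for all $n\ge2$, and $\hb$ is inconsistent.

\section{Example 2: A system of ODEs with two compartments}

Suppose that $v\neq0$ violates (ID). Then $X$ solves (\ref{ode}) for both $\beta$ and $\beta+v$.
The same distribution of the data satisfies (A.1)--(A.3) for two parameter values, and no
estimator converges to both. So (ID) is necessary for the last assertion of Theorem 1.

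Uniqueness of the root, which is assumed in \cite{Holte}, does not exclude this case. Consider
\[
X_1'=\beta_1X_1+\beta_2X_2,\qquad X_2'=\beta_3X_2,\qquad X_1(0)=X_2(0)=1,
\]
with independent standard normal errors and the left endpoint rule. No correction is needed. The
vectors $Y_0$ and $Y_1$ are almost surely linearly independent, so $S_n$ is almost surely
invertible for $n\ge2$. Yet $\beta=(1,0,1)$ and $\beta=(0,1,1)$ both give $X_1=X_2=e^t$.

\section{Discussion}

The original proof has to track the dependence between covariates because it expands the variances
of $\U_n(\beta)$ and $S_n$. The proof below first bounds these quantities by the size of the
covariate error and only then takes expectations. Apart from that error, the one term that has to
be shown small is $n^{-1}\sum_iG_i^T\epsilon_i$, whose coefficients are deterministic. No covariance
between covariates at different times is computed, and no external consistency theorem is used.

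The same feature accounts for the added generality. We never need $Z_i$ to be independent of $Y_i$,
so the trapezoid rule requires no separate treatment. Consistency is not deduced from the variance
statement in III, so it requires no fourth moments. Like the original theorem, ours takes the
correction as given and does not address the estimation of an unknown error variance.

\section{Appendix}

\subsection*{Proof of Theorem 1}

Put $D_i=Z_i-G_i$. Let $\bZ,\bG,\bD,\beps$ be formed by stacking $Z_i,G_i,D_i,\epsilon_i$
vertically for $i=1,\dots,n$ and dividing by $\sqrt n$. Then $\bZ=\bG+\bD$, and by (\ref{reg}),
\[
S_n=\bZ^T\bZ,\qquad \U_n(\beta)=\bZ^T(\beps-\bD\beta).
\]
We have $|\bG|\le K:=\max_t|G(t)|$. Everything will be bounded, by means of $|A^TC|\le|A|\,|C|$, in
terms of
\[
\delta=|\bD|=\Big(\frac1n\sum_{i=1}^n|D_i|^2\Big)^{1/2}.
\]
Intercept columns of $D_i$ are zero and can be ignored. The mean $ED_i$ is the quadrature error for
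the function $H\{X(\cdot)\}$. On each sampling interval this function is within $\omega(L/n)$ of
both endpoint values, so $|ED_i|\le T\omega(L/n)$. By (\ref{cov}), each entry of $D_i-ED_i$ is a sum
$\xi=\sum_jw_{ij}\eta_j$, where $\eta_j$ is the corresponding entry of $H_j^\star-EH_j^\star$. The
$\eta_j$ are independent and centered, so $E\xi^2\le(n+1)BL^2/n^2$. Hence
\begin{equation}\label{key}
E\delta^2=O(r_n^2).
\end{equation}

\subsection*{I\ \ $\U_n(\beta)$ tends to zero}

Since $\U_n(\beta)=\bG^T\beps+\bD^T\beps-\bZ^T\bD\beta$,
\[
|\U_n(\beta)|\le|\bG^T\beps|+\delta\,|\beps|+(K+\delta)\,\delta\,|\beta| .
\]
By (A.2), $E|\beps|^2\le sB$ and $E|\bG^T\beps|^2=n^{-2}\sum_iE|G_i^T\epsilon_i|^2\le K^2sB/n$. So
each of the three terms has mean $O(r_n)$, by (\ref{key}) and the Cauchy--Schwarz inequality.

\subsection*{II\ \ $ES_n$ is bounded and non-zero}

Multiplying out $(\bG+\bD)^T(\bG+\bD)$ and using (\ref{key}) gives
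\begin{equation}\label{gram}
|S_n-\bG^T\bG|\le2K\delta+\delta^2,\qquad E|S_n-\bG^T\bG|=O(r_n).
\end{equation}
Thus $ES_n=\bG^T\bG+O(r_n)$ is bounded. Because $1/n\ge(t_i-t_{i-1})/L$ and $G$ is continuous, we
have, in the positive semidefinite order,
\begin{equation}\label{lower}
\bG^T\bG\ \succeq\ \frac1L\sum_{i=1}^n(t_i-t_{i-1})\,G_i^TG_i\ \longrightarrow\
\Gamma:=\frac1L\int_0^TG(t)^TG(t)\,dt .
\end{equation}
As $X$ is not constant, $G$ is not identically zero, and so $\liminf\tr ES_n\ge\tr\Gamma>0$. At any
$n$ for which the root is almost surely unique, $\tr S_n>0$ almost surely, so $ES_n\ne0$.

\subsection*{III\ \ $S_n$ concentrates at its mean}

The first claim follows from (\ref{gram}) and the triangle inequality. Also by (\ref{gram}),
\[
\var(S_n)\le E|S_n-\bG^T\bG|^2\le8K^2E\delta^2+2E\delta^4 ,
\]
and $E\delta^4\le\max_iE|D_i|^4$ by convexity. We know that $ED_i\to0$ uniformly in $i$. For an
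entry $\xi$ of $D_i-ED_i$, the classical expansion of the fourth power of an independent centered
sum gives
\[
E\xi^4\le\sum_jw_{nj}^4E\eta_j^4+3(E\xi^2)^2,
\]
which under (M) tends to zero uniformly in $i$. Hence $E\delta^4\to0$ and $\var(S_n)\to0$.

\subsection*{Consistency of $\hb$}

If $v^T\Gamma v=0$, then $G(t)v=0$ for all $t$. Setting $t=0$ shows that the intercept part of $v$,
if present, is zero. Differentiating and using (ID) shows that the rest is zero. So
$\Gamma\succeq3cI$ for some $c>0$, and by (\ref{lower}), $\bG^T\bG\succeq2cI$ for large $n$. By
(\ref{gram}) and Markov's inequality, $S_n\succeq cI$ with probability $1-O(r_n)$. On that event
$\U_n(b)=\U_n(\beta)-S_n(b-\beta)$ has a unique root, and
\[
|\hb-\beta|=|S_n^{-1}\U_n(\beta)|\le|\U_n(\beta)|/c .
\]
The right side is $O_P(r_n)$ by part I. \qed

\end{document}
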